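# A Short Proof of Consistency for the Probabilistic Data Association-Feedback Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the consistency theorem of Yang and Mehta for the probabilistic data association-feedback particle filter (PDA-FPF). The theorem says that the particle density $p$ equals the solution $p^*$ of a modified Kushner-Stratonovich equation with the same prior and the same association probabilities. We give a short proof that uses no uniqueness theory for filtering equations. One application of Itô's formula shows that, after a change of measure, the expected mass of $\sqrt{pp^*}$ cannot fall below one. This forces $p=p^*$. The proof covers $C^1$ drift and observation functions without growth bounds, provided the state does not explode. As in the original theorem, the solutions are taken as given: they are probability densities, the gain is $C^1$, and the predicted observations are locally square integrable in time.

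## I. Introduction

A tracking system often receives several observations without knowing which one came from the target. The probabilistic data association (PDA) filter handles this by weighting each observation with an association probability [2]. Yang and Mehta [1] built these weights into the feedback particle filter (FPF) of [3], [4]. Their main result [1, Theorem III.1] is that the particle density $p$ equals the solution $p^*$ of a modified Kushner-Stratonovich (K-S) equation. A proof has two parts:

(i) showing that $p$ and $p^*$ satisfy the same equation, and

(ii) showing that they are the same solution of it.

The first part is algebra. In [1] it is carried out in coordinates. The shortest version known to us, given for the ordinary FPF in [5, Appendix A], uses the weak form of the gain equation twice; see also [6]. We adopt that device.

The second part carries the analytic difficulty. The argument in [1] stops after part (i). For the ordinary FPF, part (ii) can be delegated to a uniqueness theorem for the K-S equation; cf. [7]. When the observation function is bounded, a short iteration argument going back to Kunita [8] suffices, but this excludes even linear sensors. Other proofs use a filtered martingale problem [9]. Alternatively, they pass to the linear Zakai equation and pair it with a backward PDE [10], [11] or a backward stochastic PDE [12], [13]. These theories allow measure-valued solutions and degenerate noise, which are not needed here. They also do not apply directly, because the modified equation has a nonlinear term that the usual passage to the Zakai equation does not remove (Remark 2).

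In this paper, part (ii) is reduced to one identity for the geometric mean $r=\sqrt{pp^*}$:
$$
\mathrm dr=[\text{Dynamics}]+r\,[\text{Average error}]\cdot[\text{Average innovation}]+[\text{Nonnegative term}].
$$
The first term conserves mass, and the second has mean zero after a change of measure. The expected mass of $r$ is therefore at least one, which is possible only if $p=p^*$. No Zakai equation, backward evolution equation, moment estimate or Gronwall inequality is needed. The simplification claimed here concerns this passage from equal equations to equal solutions.

The idea has relatives in filter stability. The relative entropy between two filters is a supermartingale [14], and the fidelity between two quantum filters is a submartingale [15]. Itô's formula for a geometric mean underlies the Hellinger process [16, Ch. IV]. Convex functions of the ratio of two solutions are used to prove uniqueness for deterministic Fokker-Planck equations [17, Ch. 9]. We know of no earlier use of these ideas for FPF consistency.

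Sec. II recalls the filter. Sec. III states the theorem, and Sec. IV applies it to multiple targets. The proof is in the Appendix.

## II. Preliminaries: The PDA-FPF

The state $X_t\in\mathbb R^d$ and the observations $Z_t^m\in\mathbb R^s$, $m=1,\dots,M$, satisfy
$$
\mathrm dX_t=a(X_t)\,\mathrm dt+\mathrm dB_t,\qquad \mathrm dZ_t^m=\eta_t^m\,\mathrm dt+\mathrm dW_t^m. \tag{1}
$$
Here $B,W^1,\dots,W^M$ are independent standard Wiener processes for a common filtration. For one target in clutter, $\eta_t^m=1_{[A_t=m]}h(X_t)$, where the jump process $A_t$ names the observation produced by the target. The association probabilities are denoted by $\beta_t^m$.

Write $\langle p,f\rangle=\int pf\,\mathrm dx$ and $\mathcal Lf=a\cdot\nabla f+\frac12\Delta f$, with adjoint $\mathcal L^\dagger$. The modified K-S equation is
$$
\mathrm dp^*=\mathcal L^\dagger p^*\,\mathrm dt+\sum_m\beta_t^m\,p^*\,(h-\hat h^*)\cdot(\mathrm dZ_t^m-\hat h^*\mathrm dt),\qquad \hat h^*=\langle p^*,h\rangle. \tag{2}
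$$

In Itô form, a particle of the PDA-FPF obeys
$$
\mathrm dX_t^i=a(X_t^i)\,\mathrm dt+\mathrm dB_t^i+u(X_t^i,t)\,\mathrm dt+\mathsf K(X_t^i,t)\sum_m\beta_t^m\,\mathrm dZ_t^m .
$$
The gain $\mathsf K$ has columns $\mathsf K_1,\dots,\mathsf K_s$. With $p$ the particle density and $\hat h=\langle p,h\rangle$,
$$
u=-\sum_m\beta_t^m\mathsf K\Big[\frac{\beta_t^m}2h+\Big(1-\frac{\beta_t^m}2\Big)\hat h\Big]+\frac12\sum_m(\beta_t^m)^2\sum_j(\mathsf K_j\cdot\nabla)\mathsf K_j. \tag{3}
$$
The forward equation for $p$ is
$$
\mathrm dp=\Big[\mathcal L^\dagger p-\nabla\cdot(pu)+\frac12\sum_m(\beta_t^m)^2\sum_{l,k}\partial_l\partial_k\big(p[\mathsf K\mathsf K^T]_{lk}\big)\Big]\mathrm dt-\sum_m\beta_t^m\,\nabla\cdot(p\mathsf K)\,\mathrm dZ_t^m. \tag{4}
$$
At each time, the gain solves the boundary value problem (BVP) $\nabla\cdot(p\mathsf K_j)=-(h_j-\hat h_j)p$. In weak form,
$$
\langle p,\mathsf K_j\cdot\nabla\psi\rangle=\langle p,(h_j-\hat h_j)\psi\rangle\qquad\text{for all }\psi\in C_c^1(\mathbb R^d). \tag{5}
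$$
In [1] each $\mathsf K_j$ is a gradient. This property is not needed below.

## III. Consistency under Data Association Uncertainty

### A. Problem statement, assumptions and notation

All processes are progressively measurable, jointly with $x$ where relevant. The setting of [1] is made precise as follows:

(i) The functions $a$ and $h$ are $C^1$, and the state equation does not explode from any initial point.

(ii) $0\le\beta_t^m\le1$, and $\int_0^T|\eta_t^m|^2\mathrm dt<\infty$ almost surely for every $T$. The latter holds in the clutter model because $h(X_t)$ is continuous.

(iii) The gain is $C^1$ in $x$, so that (3) is defined.

(iv) A *solution* of (2) or (4) is a process of probability densities whose predicted observation ($\hat h^*$ or $\hat h$) is almost surely locally square integrable in time. For each $f\in C_c^2$, the equation tested against $f$ holds in integrated form, almost surely for all $t$.

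The following notation is used:
$$
b=\sum_m(\beta_t^m)^2,\qquad c=\sum_m\beta_t^m,\qquad g=h-\hat h,\qquad \mathrm dY=\sum_m\beta_t^m(\mathrm dZ_t^m-\hat h\,\mathrm dt).
$$
The quantities $g^*$ and $Y^*$ are defined with $\hat h^*$ in place of $\hat h$. Note that $b\le c$, and that (2) reads $\mathrm dp^*=\mathcal L^\dagger p^*\mathrm dt+p^*g^*\cdot\mathrm dY^*$.

*Remark 1:* The square integrability in (iv) is automatic when the $\beta^m$ are positive and continuous, as they are in the association filter of [1]. By (5), the stochastic integrands are $\beta^m(\langle p,fh\rangle-\hat h\langle p,f\rangle)$, and these must be square integrable in time. Along each path, Dini's theorem gives a cutoff $f$, from a fixed increasing sequence, with $\langle p,f\rangle\ge\frac12$ on $[0,T]$. Since $\langle p,fh\rangle$ is bounded, $\hat h$ is square integrable. The same applies to $\hat h^*$. ∎

### B. The consistency theorem

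The following is [1, Theorem III.1]. Its proof appears in the Appendix.

**Theorem 1.** *Assume (i)–(iv). Let $p^*$ solve the modified K-S equation (2), and let $p$ solve the forward equation (4) with a gain satisfying (5). If $p(\cdot,0)=p^*(\cdot,0)$, then almost surely*
$$
p(\cdot,t)=p^*(\cdot,t)\qquad\text{for all }t\ge0 .
$$

The equality is one of densities, so it holds at every $x$ when both are continuous.

*Remark 2:* Normalizing the linear equation $\mathrm d\sigma=\mathcal L^\dagger\sigma\,\mathrm dt+\sigma h\cdot\sum_m\beta^m\mathrm dZ^m$ produces the innovation $\sum_m\beta^m\mathrm dZ^m-b\hat h\,\mathrm dt$. Equation (2) has $c$ in place of $b$, and the two differ unless every $\beta^m$ is $0$ or $1$. In the proof below this discrepancy has a favorable sign and needs no estimate. ∎

*Remark 3:* Like the theorem in [1], Theorem 1 compares the solutions of two equations. In [1], $p^*$ is also interpreted as the conditional density of $X_t$. We do not use this interpretation, and it fails in general. Take $d=s=M=1$, $a=0$, $h(x)=2+\sin x$ and a standard Gaussian prior. Let $A$ be independent of $X$, and let $\beta^1$ be continuous with $\beta_0^1=\mathsf P\{A_0=1\}=\frac12$. Since $h$ and its derivatives are bounded, (2) may be tested against $h$. This gives
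$$
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\mathsf E\big[\hat h_t^*-h(X_t)\big]=\beta_0^1(\beta_0^1-1)\,\hat h_0^*\operatorname{Var}h(X_0)=-\tfrac12\operatorname{Var}(\sin X_0)\ne0 .
$$
For the conditional density, the left side would vanish. ∎

### C. Example: Linear case

Let $a(x)=Fx$ and $h(x)=Hx$, with a nondegenerate Gaussian prior. Let $p^*$ be the Gaussian density whose mean and covariance start from those of the prior and solve
$$
\mathrm d\mu=F\mu\,\mathrm dt+\Sigma H^T\sum_m\beta_t^m(\mathrm dZ_t^m-H\mu\,\mathrm dt),\qquad \dot\Sigma=F\Sigma+\Sigma F^T+I-b\,\Sigma H^TH\Sigma .
$$
Itô's formula gives
$$
\mathrm d\langle p^*,f\rangle=\langle p^*,\nabla f\rangle\cdot\mathrm d\mu+\tfrac12\operatorname{tr}\big[(F\Sigma+\Sigma F^T+I)\langle p^*,\nabla^2f\rangle\big]\mathrm dt .
$$
By the Gaussian identity $\Sigma\langle p^*,\nabla\psi\rangle=\langle p^*,(x-\mu)\psi\rangle$, this is (2). Theorem 1 then shows that every solution of (4)–(5) with this prior is this Gaussian.

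## IV. Multiple Target Tracking

In the joint filter (JPDA-FPF) of [1], target $n$ has drift $a^n$. Observation $m$ comes from target $\alpha_t^m$, so that $\eta_t^m=h(X_t^{\alpha_t^m})$. The filter for target $n$ is (3)–(5) with drift $a^n$ and marginal association probabilities $\beta_t^{m,n}\in[0,1]$.

If every target satisfies (i), then $\eta^m$ is locally bounded in time and (ii) holds. Under (iii)–(iv), Theorem 1 therefore applies to each target separately.

## V. Conclusion

Consistency of the PDA-FPF rests on two facts. The BVP removes the gain from the forward equation, and the geometric mean of two solutions loses no mass on average after a change of measure. Existence of the solutions and convergence of the finite particle system are separate questions, not treated here.

## Appendix

### A. Proof of Theorem 1

**Step 1: The gain drops out.** Fix $f\in C_c^2$ and set $\psi_j=\mathsf K_j\cdot\nabla f\in C_c^1$, as in [5]. By (3) and the product rule,
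$$
u=-c\,\mathsf K\hat h+\frac b2\sum_j\big[(\mathsf K_j\cdot\nabla)\mathsf K_j-g_j\mathsf K_j\big],\qquad 
\mathsf K_j\cdot\nabla\psi_j=\mathsf K_j^T(\nabla^2f)\mathsf K_j+\big[(\mathsf K_j\cdot\nabla)\mathsf K_j\big]\cdot\nabla f .
$$
Hence (4), tested against $f$, is
$$
\mathrm d\langle p,f\rangle=\langle p,\mathcal Lf\rangle\,\mathrm dt+\sum_j\langle p,\mathsf K_j\cdot\nabla f\rangle\,\mathrm dY_j+\frac b2\sum_j\langle p,\mathsf K_j\cdot\nabla\psi_j-g_j\psi_j\rangle\,\mathrm dt .
$$
By (5), the last sum vanishes and $\langle p,\mathsf K_j\cdot\nabla f\rangle=\langle p,g_jf\rangle$. Thus
$$
\mathrm dp=\mathcal L^\dagger p\,\mathrm dt+p\,g\cdot\mathrm dY, \tag{6}
$$
and $p^*$ satisfies the starred version of this equation.

**Step 2: The geometric mean.** Put $r=\sqrt{pp^*}$. A bar denotes the average of a quantity and its starred version. We claim that, for $0\le f\in C_c^2$ and every bounded stopping time $\tau$,
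$$
\langle r_\tau,f\rangle\ \ge\ \langle r_0,f\rangle+\int_0^\tau\langle r,\mathcal Lf\rangle\,\mathrm dt+\int_0^\tau\langle r,f\bar g\rangle\cdot\mathrm d\bar Y . \tag{7}
$$
Suppose first that both densities are positive and $C^2$ in $x$, as in [3], and that they and these derivatives are continuous in $(x,t)$. Appendix B removes this supposition.

With $\delta=\hat h^*-\hat h$, we have $g-g^*=\delta$ and $\mathrm dY-\mathrm dY^*=c\,\delta\,\mathrm dt$. Both $\mathrm dY$ and $\mathrm dY^*$ have martingale part $\sum_m\beta^m\mathrm dW^m$. Itô's formula at a fixed $x$ therefore gives
$$
\frac{\mathrm dr}r=\frac12\Big(\frac{\mathrm dp}p+\frac{\mathrm dp^*}{p^*}\Big)-\frac b8\,|g-g^*|^2\,\mathrm dt. \tag{8}
$$
In terms of $\ell=\log p$, equation (6) is
$$
\frac{\mathrm dp}p=\Big(\tfrac12\Delta\ell+\tfrac12|\nabla\ell|^2-a\cdot\nabla\ell-\nabla\cdot a\Big)\mathrm dt+g\cdot\mathrm dY. \tag{9}
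$$
Average (9) with its starred version, noting that $\bar\ell=\log r$. For the two products $|\nabla\ell|^2$ and $g\cdot\mathrm dY$, use
$$
\tfrac12(y\cdot z+y^*\cdot z^*)=\bar y\cdot\bar z+\tfrac14(y-y^*)\cdot(z-z^*). \tag{10}
$$
Then (8) becomes
$$
\boxed{\ \mathrm dr=\mathcal L^\dagger r\,\mathrm dt+r\,\bar g\cdot\mathrm d\bar Y+\frac r8\Big(|\nabla\ell-\nabla\ell^*|^2+(2c-b)|\delta|^2\Big)\mathrm dt.\ } \tag{11}
$$
The last term is nonnegative because $b\le c$. Integrating against $f$, by the stochastic Fubini theorem, gives (7).

**Step 3: No mass is lost.** Fix $T$ and $k$. Let $\tau$ be the smaller of $T$ and the first time at which $\int_0^t(\sum_m|\eta^m|^2+|\hat h|^2+|\hat h^*|^2)$ reaches $k$. We have
$$
\mathrm d\bar Y=\sum_m\beta^m(\mathrm dW^m+\gamma^m\mathrm dt),\qquad \gamma^m=\eta^m-\tfrac12(\hat h+\hat h^*),
$$
and each $\int_0^\tau|\gamma^m|^2\mathrm dt$ is bounded. By the theorems of Novikov and Girsanov, the processes $W_t^m+\int_0^{t\wedge\tau}\gamma^m$ are independent Wiener processes under a probability $\mathsf Q$ equivalent to $\mathsf P$. Since $\langle r,1\rangle\le1$, we have $|\langle r,f\bar g\rangle|\le C_f(1+|\hat h|+|\hat h^*|)$. So the last integral in (7) has $\mathsf Q$-mean zero.

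Non-explosion provides cutoffs $f_n\in C_c^2$, constructed below, with
$$
0\le f_n\le1,\qquad f_n\to1\ \text{pointwise},\qquad \mathcal Lf_n\ge-3(1-f_n). \tag{12}
$$
Since $r_0=p(\cdot,0)$ has mass one, (7) and dominated convergence give
$$
\mathsf E_{\mathsf Q}\langle r_\tau,1\rangle\ \ge\ \mathsf E_{\mathsf Q}\Big[\langle r_0,f_n\rangle-3\int_0^\tau\langle r,1-f_n\rangle\,\mathrm dt\Big]\ \longrightarrow\ 1 .
$$
Consequently
$$
\mathsf E_{\mathsf Q}\int\big(\sqrt{p_\tau}-\sqrt{p_\tau^*}\big)^2\mathrm dx=2-2\,\mathsf E_{\mathsf Q}\langle r_\tau,1\rangle\le0,
$$
and $p_\tau=p_\tau^*$ almost surely, under $\mathsf Q$ and hence under $\mathsf P$.

On almost every path $\tau=T$ for large $k$, so $p_T=p_T^*$ almost surely. Take all rational $T$, and use continuity of $\langle p_t-p_t^*,f\rangle$ for a countable determining family of test functions. This gives equality for all times at once.

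**The cutoffs.** This is the usual link between non-explosion and Lyapunov functions; cf. [18]. We use the classical solvability of the Dirichlet problem [19, Theorem 6.14]. On a ball, a strictly elliptic equation with Hölder coefficients, nonpositive zeroth-order coefficient and smooth data has a solution that is $C^2$ up to the boundary.

Let $v_n$ solve $\mathcal Lv_n=v_n$ in $\{|x|<n\}$ with boundary value $1$, and set $v_n=1$ outside. Itô's formula gives $v_n(x)=\mathsf E_x[e^{-\sigma_n}]$, where $\sigma_n$ is the exit time of the state from the ball. Thus $0\le v_n\le1$, and non-explosion says that $v_n\to0$. The function $f_n=(1-v_n)^3$ vanishes on the sphere with its first two derivatives, so $f_n\in C_c^2$. Inside the ball,
$$
\mathcal Lf_n=-3(1-v_n)^2v_n+3(1-v_n)|\nabla v_n|^2\ge-3v_n\ge-3(1-f_n).
$$
This proves (12). ∎

### B. Inequality (7) for arbitrary densities

Only Step 2 used smoothness and positivity. We repeat it after a standard regularization; cf. [20, Sec. 8.1]. For $0<\epsilon\le1$, let $\rho_\epsilon$ be a standard mollifier supported in $\{|x|\le\epsilon\}$. Put
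$$
p_\epsilon=\epsilon+\rho_\epsilon*p,\qquad a_\epsilon=\frac{\rho_\epsilon*(ap)}{p_\epsilon},\qquad g_\epsilon=\frac{\rho_\epsilon*(gp)}{p_\epsilon},
$$
and define the starred versions likewise. Testing (6) against $\rho_\epsilon(x-\cdot)$ gives
$$
\mathrm dp_\epsilon=\big[\tfrac12\Delta p_\epsilon-\nabla\cdot(a_\epsilon p_\epsilon)\big]\mathrm dt+p_\epsilon\,g_\epsilon\cdot\mathrm dY .
$$

Set $r_\epsilon=\sqrt{p_\epsilon p_\epsilon^*}$, $\xi=\nabla\log(p_\epsilon/p_\epsilon^*)$, $\theta=a_\epsilon-a_\epsilon^*$ and $\delta_\epsilon=g_\epsilon-g_\epsilon^*$. Apply (8)–(10), now using (10) also on the product $a_\epsilon\cdot\nabla\log p_\epsilon$:
$$
\mathrm dr_\epsilon=\big[\tfrac12\Delta r_\epsilon-\nabla\cdot(\bar a_\epsilon r_\epsilon)\big]\mathrm dt+r_\epsilon\bar g_\epsilon\cdot\mathrm d\bar Y+\frac{r_\epsilon}8\Big(|\xi|^2-2\theta\cdot\xi+2c\,\delta_\epsilon\cdot\delta-b|\delta_\epsilon|^2\Big)\mathrm dt .
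$$
Using $b\le c$ and completing squares, the last bracket is at least $-e_\epsilon$, where $e_\epsilon=|\theta|^2+c|\delta_\epsilon-\delta|^2$. Hence
$$
\langle r_\epsilon,f\rangle\Big|_0^\tau\ \ge\ \int_0^\tau\big\langle r_\epsilon,\tfrac12\Delta f+\bar a_\epsilon\cdot\nabla f-\tfrac18e_\epsilon f\big\rangle\,\mathrm dt+\int_0^\tau\langle r_\epsilon,f\bar g_\epsilon\rangle\cdot\mathrm d\bar Y. \tag{13}
$$

Fix a time and a sample path, let $D=\operatorname{supp}f$, and let $\epsilon\to0$. Then:

(i) $\sqrt{p_\epsilon}\to\sqrt p$ in $L^2(D)$, and likewise with stars. So $r_\epsilon\to r$ in $L^1(D)$. Also $\int_Dr_\epsilon\le1+|D|$.

(ii) On $D$, $|a_\epsilon|\le C$ and $|g_\epsilon|\le C+|\hat h|$, and likewise with stars. The constant depends only on $a$, $h$ and $D$.

(iii) By Lebesgue's differentiation theorem, $\bar a_\epsilon\to a$, $\bar g_\epsilon\to\bar g$ and $e_\epsilon\to0$ almost everywhere on $\{r>0\}$.

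The endpoint terms and the integrands of (13) therefore converge to those of (7). The $\mathrm dt$ integrand and the square of the $\mathrm d\bar Y$ integrand are bounded by a constant times $1+|\hat h|^2+|\hat h^*|^2$, which is integrable on $[0,\tau]$. Dominated convergence, for ordinary and stochastic integrals, gives (7). ∎
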